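# On the Interchange of Subdifferentiation and Conditional Expectation in Spaces of Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Rockafellar–Wets interchange theorem from $\mathbb R^n$ to separable Hadamard spaces. Under a domain hypothesis like theirs and a local coupling condition, subdifferentiation and conditional expectation commute wherever the tangent cone is a Hilbert space. If the tangent cone only permits approximate subtraction, they still commute in a scalar sense, and every subgradient of the conditional expectation is a limit of barycenters of subgradients. Both conditions on the tangent cone are necessary. The coupling condition is automatic on finite-dimensional Hadamard manifolds and on locally finite Euclidean simplicial complexes.

---

Rockafellar and Wets [17] proved that $\partial E^{\mathcal G}f=E^{\mathcal G}\partial f$ for a convex integrand on $\mathbb R^n$ whose effective domain has a $\mathcal G$-measurable closure, under summability and continuity assumptions. Our aim is to free this theorem from the linear structure of the decision space, and to determine exactly what geometry each of its two inclusions requires.

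Throughout, $(X,d)$ is a separable Hadamard space, that is, a complete separable CAT(0) space [2]. Balls $B(y,r)$ are open, and $[y,z]_t$, $0\le t\le1$, is the geodesic from $y$ to $z$. The tangent cone $T_x$ is the Euclidean cone over the completed space of directions at $x$. It is again a separable Hadamard space [2, II.3.19], and its metric is also written $d$. The map $\log_x:X\to T_x$ is nonexpansive, the positive multiples of its values are dense, and
$$d(r\log_xy,\ r'\log_xy')=\lim_{t\downarrow0}t^{-1}d([x,y]_{rt},[x,y']_{r't}).\tag{1}$$
On $T_x$ put
$$|u|=d(0,u),\qquad \langle u,w\rangle=\tfrac12\big(|u|^2+|w|^2-d(u,w)^2\big),\qquad u\oplus w=2[u,w]_{1/2}.$$
Any two vectors lie in a subcone isometric to a convex plane sector or a line, so calculations with their nonnegative combinations are Euclidean. For three vectors one has
$$|\langle u,w\rangle-\langle u,w'\rangle|\le|u|\,d(w,w'),\qquad d(u\oplus w,u\oplus w')\le d(w,w'),\tag{2}$$
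$$\langle u\oplus u',w\rangle\ge\langle u,w\rangle+\langle u',w\rangle.\tag{3}$$
See [7, 9] for this calculus. The operation $\oplus$ need not be associative.

The cone $T_x$ is *flat* if it is isometric to a closed convex cone in a Hilbert space, with vertex going to $0$. We call it *subtractive* if $\{z\oplus p\mid z\in T_x\}$ is dense in $T_x$ for every $p\in T_x$. A cone with both properties contains $-p$ along with $p$. Hence $T_x$ is a Hilbert space exactly when it is flat and subtractive.

A cone with extendable geodesics is subtractive: to solve $z\oplus p=v$, prolong the geodesic from $p$ through $v/2$. If $X$ is locally compact and has extendable geodesics, then so do its tangent cones [13, Section 5]. Thus all tangent cones of such a space are subtractive, however it branches.

The subdifferential of a proper convex function $g$ on $X$ is, as in [4, 12],
$$\partial g(x)=\{u\in T_x\mid g(y)\ge g(x)+\langle u,\log_xy\rangle\ \text{ for all }y\in X\}.\tag{4}$$
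It is closed, but need not be convex.

Let $(\Omega,\mathcal A,P)$ be a probability space and $\mathcal G\subset\mathcal A$ a $\sigma$-field admitting a regular conditional probability $P^{\mathcal G}$. A *normal convex integrand* is a function $f:\Omega\times X\to\mathbb R\cup\{+\infty\}$ for which $\omega\mapsto\operatorname{epi}f(\omega,\cdot)$ is a measurable multifunction with nonempty closed convex values. We always assume that
$$f(\omega,y)\ge-\beta(\omega)\,(1+d(o,y))\quad\text{for some summable }\beta\text{ and some }o\in X,\tag{5}$$
and for almost every $\omega$ we set
$$E^{\mathcal G}f(\omega,y)=\int f(\zeta,y)\,P^{\mathcal G}(d\zeta|\omega).\tag{6}$$

The conditional expectation of a multifunction $\Gamma:\Omega\rightrightarrows T_x$ has two natural definitions. Write $Q=P^{\mathcal G}(\cdot|\omega)$, and let $S_\omega(\Gamma)$ be the set of measurable $v:\Omega\to T_x$ with $v\in\Gamma$ $Q$-a.s. and $\int|v|\,dQ<\infty$. A probability $\mu$ on $T_x$ with finite first moment has a barycenter $b(\mu)$ [18]. This is the maximizer of $\phi_\mu(w)-\frac12|w|^2$, where $\phi_\mu(w)=\int\langle a,w\rangle\,\mu(da)$. The *barycentric* and *scalar* conditional expectations are
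$$E^{\mathcal G}\Gamma(\omega)=\operatorname{cl}\big\{b(\mu)\ \big|\ \mu\in\operatorname{co}\{Q\circ v^{-1}\mid v\in S_\omega(\Gamma)\}\big\},\tag{7}$$
$$E_*^{\mathcal G}\Gamma(\omega)=\Big\{u\in T_x\ \Big|\ \langle u,w\rangle\le\sup_{v\in S_\omega(\Gamma)}\int\langle v,w\rangle\,dQ\ \text{ for all }w\in T_x\Big\}.\tag{8}$$
If $T_x$ is a Hilbert space and $\Gamma$ has convex values, both are the closure of $\{\int v\,dQ\mid v\in S_\omega(\Gamma)\}$. In $\mathbb R^n$ this is the regular version used in [17], with selections taken relative to the conditional probability.

When $Q$ is nonatomic, the convex hull in (7) can be omitted. Indeed, given selections $v_1,\dots,v_m$ and weights, partition $\Omega$ into countably many sets on which each $v_i$ oscillates by at most $\varepsilon$. Cut each set in the given proportions and use $v_i$ on the $i$th piece. The law of this selection is within $1$-Wasserstein distance $\varepsilon$ of the mixture, and $b$ is nonexpansive for that distance [18].

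In linear spaces the interchange has been studied extensively. See Bismut [1] and Castaing and Valadier [3] for work preceding [17], and [6, 10, 14] for later developments.

The closest nonlinear result is Pischke's [16, Theorem 6.15], which addresses a question raised in [15]. It gives the interchange for the unconditional expectation of a finite integrand with a square-summable Lipschitz constant, on a complete separable probability space, when all tangent cones are Hilbert spaces. He also shows that flat tangent cones are not enough [16, Example 6.2]. For locally compact spaces with extendable geodesics, Lewis, López-Acedo and Nicolae [12] prove that subgradients exist at points of continuity, and give a necessary condition for minimizing a sum of two convex functions.

We shall allow conditioning, infinite values and singular tangent cones, and we do not require local compactness. A simple example shows what can be expected at a singular point. Let $X$ consist of three rays joined at $x$, with unit points $e_1,e_2,e_3$, and let $f_i=d(\cdot,e_i)$. Then $\partial f_1(x)=\{e_2,e_3\}$ and $\partial f_2(x)=\{e_1,e_3\}$. The midpoint $0$ of $e_2$ and $e_3$ is not a subgradient of $\frac12(f_1+f_1)$, so the inclusion that is obvious in linear spaces fails. Also, the subdifferential of $\frac12(f_1+f_2)$ is the whole segment from $0$ to $e_3$, while selections give only the barycenters $0$ and $e_3$. So the mixtures in (7) are needed when there are atoms.

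Put
$$D(\omega)=\operatorname{cl}\operatorname{dom}f(\omega,\cdot).\tag{9}$$
We say that the *coupling condition* holds at $(\omega,x)$ if there is $c\ge1$ such that
$$\inf_{B(y,c\delta)}E^{\mathcal G}f(\omega,\cdot)\ \le\ \int\inf_{B(y,\delta)}f(\zeta,\cdot)\,P^{\mathcal G}(d\zeta|\omega)+c\delta\tag{10}$$
for all $y\in D(\omega)\cap B(x,1/c)$ and $0<\delta<1/c$. Comparing coupled and decoupled infima is a familiar device in nonsmooth analysis; see [11]. Here it replaces the norm continuity assumed in [17], and the Proposition below shows that it often holds automatically.

**THEOREM 1.** *Let $f$ be a normal convex integrand satisfying (5). Suppose that $D$ is $\mathcal G$-measurable and that, almost surely, $E^{\mathcal G}f(\omega,\cdot)$ is finite on a dense subset of $D(\omega)$. Then the following holds for all $\omega$ outside a single null set. At every $x\in X$ where $T_x$ is subtractive and the coupling condition holds,*
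$$\partial E^{\mathcal G}f(\omega,x)=E_*^{\mathcal G}[\partial f(\cdot,x)](\omega)\subset E^{\mathcal G}[\partial f(\cdot,x)](\omega).\tag{11}$$
*If moreover $T_x$ is a Hilbert space, then*
$$\partial E^{\mathcal G}f(\omega,x)=E^{\mathcal G}[\partial f(\cdot,x)](\omega)=\Big\{\int v(\zeta)\,P^{\mathcal G}(d\zeta|\omega)\ \Big|\ v\in S_\omega(\partial f(\cdot,x))\Big\}.\tag{12}$$

Since the null set does not depend on $x$, one may substitute $x=x(\omega)$, as in [17].

Two lemmas take the place of the Hahn–Banach theorem. Call $h:T_x\to\mathbb R\cup\{+\infty\}$ *sublinear* if $h(0)=0$, $h$ is positively homogeneous, and $h(w\oplus w')\le h(w)+h(w')$. Such a function is convex. Put $\partial h=\{a\mid\langle a,\cdot\rangle\le h\}$. The first lemma is the usual construction of a steepest descent vector, cf. [9]. The second adapts Moreau's decomposition to subtractive cones.

**LEMMA 1.** *If $h$ is lower semicontinuous (lsc) and sublinear, then $\psi=h+\frac12|\cdot|^2$ has a unique minimizer $p$, and for all $w$,*
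$$h(w)\ge-\langle p,w\rangle,\qquad h(p)=-|p|^2,\qquad \psi(w)\ge\psi(p)+\tfrac12d(p,w)^2.\tag{13}$$

*Proof.* Semicontinuity at $0$ and homogeneity give $h\ge-L|\cdot|$ for some $L$, so $\psi$ is bounded below. Since
$$\psi([w,w']_{1/2})\le\tfrac12\psi(w)+\tfrac12\psi(w')-\tfrac18d(w,w')^2,$$
minimizing sequences converge to a unique minimizer $p$. Comparing $p$ with $p\oplus tw$ as $t\downarrow0$ gives the first relation. Comparing it with $tp$ for $t$ near $1$ gives the second. The third follows from these two. ∎

**LEMMA 2.** *Let $T_x$ be subtractive and $h$ lsc and sublinear. Then $\partial h\ne\emptyset$, and for all $v\in T_x$,*
$$d(v,\partial h)=\sup_{|w|\le1}\big(\langle v,w\rangle-h(w)\big).\tag{14}$$
*Moreover, for $w\in T_x$ and $0\le\varepsilon<\varepsilon'$,*
$$\sup_{a\in\partial h}\big(\langle a,w\rangle-\varepsilon|a|\big)\ge\inf_{B(w,\varepsilon')}h.\tag{15}$$

*Proof.* Denote the right side of (14) by $\rho(v)$. This function is $1$-Lipschitz and vanishes exactly on $\partial h$, so $\rho(v)\le d(v,\partial h)$. By (3), $h-\langle v,\cdot\rangle$ is sublinear. Lemma 1 gives $p$ with
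$$\langle v,w\rangle-h(w)\le\langle p,w\rangle\quad\text{for all }w,$$
with equality at $w=p$. Hence $\rho(v)=|p|$.

Given $\eta>0$, choose $v'$ with $d(v'\oplus p,v)<\eta$. By (3) and (2),
$$\langle v',w\rangle\le\langle v'\oplus p,w\rangle-\langle p,w\rangle\le\langle v,w\rangle-\langle p,w\rangle+\eta|w|\le h(w)+\eta|w|.$$
Thus $\rho(v')\le\eta$. Since $d(v',v'\oplus p)=|p|$, we also have $d(v,v')\le\rho(v)+\eta$. Repeating the construction with $\eta/2,\eta/4,\dots$ gives a Cauchy sequence. Its limit lies in $\partial h$, within $\rho(v)+4\eta$ of $v$. This proves (14).

It follows that
$$\sup_{a\in\partial h}\big(\langle a,v\rangle-\tfrac12|a|^2\big)=\tfrac12|v|^2-\tfrac12|p|^2=\min_z\big(h(z)+\tfrac12d(z,v)^2\big).$$
Take $v=\theta w$ with $\theta>0$, replace $z$ by $\theta z$, and divide by $\theta$. Since $\varepsilon|a|\le|a|^2/(2\theta)+\theta\varepsilon^2/2$, we obtain
$$\sup_{a\in\partial h}\big(\langle a,w\rangle-\varepsilon|a|\big)\ge\inf_z\Big(h(z)+\tfrac\theta2\big(d(z,w)^2-\varepsilon^2\big)\Big).\tag{16}$$

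Let $\alpha<\inf_{B(w,\varepsilon')}h$. The function $\gamma(s)=\inf\{h(z)\mid d(z,w)^2\le s\}$ is proper, convex and nonincreasing on $\mathbb R$, and its closure exceeds $\alpha$ at $\varepsilon^2$. It therefore has an affine minorant $\alpha-\frac{\theta_0}2(s-\varepsilon^2)$ with $\theta_0\ge0$. For $\theta>\theta_0$ the right side of (16) is at least $\alpha-(\theta-\theta_0)\varepsilon^2/2$. Letting $\theta\downarrow\theta_0$ proves (15). ∎

*Proof of Theorem 1.*

*Step 1: reduction.* The set $D(\omega)$ is determined by its distances from countably many points, and these are $\mathcal G$-measurable. Hence, outside a null set, $Q=P^{\mathcal G}(\cdot|\omega)$ satisfies $D(\zeta)=D(\omega)$ for $Q$-almost every $\zeta$. Enlarge the null set so that $\beta$ is $Q$-summable and the density hypothesis holds.

Fix such an $\omega$ and write
$$D=D(\omega),\quad F=E^{\mathcal G}f(\omega,\cdot),\quad f_\zeta=f(\zeta,\cdot),\quad S=S_\omega(\partial f(\cdot,x)),\quad\log=\log_x.$$
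Then $\operatorname{dom}F$ is a dense subset of $D$. For the rest of the proof, null sets and summability refer to $Q$.

Let $u\in E_*^{\mathcal G}[\partial f(\cdot,x)](\omega)$, so that $S\ne\emptyset$. For $v\in S$ and $y\in\operatorname{dom}F$, integrating (4) shows that $F(x)<\infty$ and $\int\langle v,\log y\rangle\,dQ\le F(y)-F(x)$. Hence $u\in\partial F(x)$.

For the other inclusions, fix $u\in\partial F(x)$. Then $\zeta\mapsto f_\zeta(x)$ is summable.

*Step 2: directional derivatives.* Let $h_\zeta:T_x\to[-\infty,+\infty]$ be the function whose epigraph is the closure of
$$\big\{\big(r\log y,\ r(\alpha-f_\zeta(x))\big)\ \big|\ r>0,\ (y,\alpha)\in\operatorname{epi}f_\zeta\big\}.$$
It is lsc and positively homogeneous, $h_\zeta(0)\le0$, and $\partial f_\zeta(x)=\{a\mid\langle a,\cdot\rangle\le h_\zeta\}$.

Its epigraph is closed under addition. To see this, let $w=r\log y$ and $w'=r'\log y'$, and let $z_t$ be the midpoint of $[x,y]_{rt}$ and $[x,y']_{r't}$. Convexity gives
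$$\tfrac2t\big(f_\zeta(z_t)-f_\zeta(x)\big)\le r\big(f_\zeta(y)-f_\zeta(x)\big)+r'\big(f_\zeta(y')-f_\zeta(x)\big).$$
By (1), $t^{-1}\log z_t$ is within $\frac12d(w,w')+o(1)$ of both $w$ and $w'$. The CAT(0) inequality in $T_x$ then gives $\frac2t\log z_t\to w\oplus w'$. Continuity of $\oplus$ extends the property to the closure.

Put
$$m_\zeta(w,\varepsilon)=\inf_{B(w,\varepsilon)}h_\zeta=\inf\big\{r(f_\zeta(y)-f_\zeta(x))\ \big|\ r>0,\ d(r\log y,w)<\varepsilon\big\}.\tag{17}$$
This is measurable in $\zeta$, because it can be computed from rational $r$ and a dense sequence of measurable selections of $\operatorname{epi}f_\zeta$ (a Castaing representation [3]). The same is true of $\sup_{|w|<1}(\langle v,w\rangle-h_\zeta(w))$ for each $v\in T_x$.

*Step 3: the basic estimate.* With $K=(2c+1)|u|+2c$, we claim that
$$\langle u,w\rangle-K\varepsilon\le\int m_\zeta(w,\varepsilon)\,Q(d\zeta)\qquad(w\in T_x,\ \varepsilon>0).\tag{18}$$
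If $B(w,\varepsilon)$ contains no vector $r\log y$ with $y\in D$, the integrand is $+\infty$ almost surely. Otherwise, by density, the ball contains some $w_0=r_0\log y_0$ with $y_0\in\operatorname{dom}F$. For small $t>0$ put
$$y_t=[x,y_0]_{r_0t},\qquad g_t(\zeta)=t^{-1}\Big(\inf_{B(y_t,2\varepsilon t)}f_\zeta-f_\zeta(x)\Big).$$
Both $g_t(\zeta)$ and $m_\zeta(w,\varepsilon)$ are bounded above by the summable function $r_0(f_\zeta(y_0)-f_\zeta(x))$.

If $d(r\log y,w)<\varepsilon$, then by (1) the point $[x,y]_{rt}$ lies in $B(y_t,2\varepsilon t)$ for small $t$. So $g_t(\zeta)\le r(f_\zeta(y)-f_\zeta(x))$ for those $t$. Consequently
$$\limsup_{t\downarrow0}g_t(\zeta)\le m_\zeta(w,\varepsilon).$$

On the other hand, $\log y_t=tw_0$, so every $z\in B(y_t,2c\varepsilon t)$ satisfies
$$F(z)-F(x)\ge\langle u,\log z\rangle\ge t\big(\langle u,w\rangle-(2c+1)\varepsilon|u|\big).$$
Applying (10) with $y=y_t$ and $\delta=2\varepsilon t$ gives $\langle u,w\rangle-K\varepsilon\le\int g_t\,dQ$. Fatou's lemma along a sequence $t\downarrow0$ proves (18).

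*Step 4: the scalar formula.* By (18), the nonpositive function $m_\zeta(0,1)$ is summable. Hence, almost surely, $h_\zeta(0)=0$ and $h_\zeta\ge m_\zeta(0,1)|\cdot|$, so $h_\zeta$ is sublinear.

By (14) and Step 2, the multifunction $\Gamma(\zeta)=\partial f_\zeta(x)$ is measurable and has nonempty values, and $d(0,\Gamma(\zeta))=-m_\zeta(0,1)$ is summable. It therefore has a selection $v_0\in S$ and a Castaing representation $(a_j)$.

Fix $w$ and $\varepsilon\ge0$. Let $v_n(\zeta)$ be the first maximizer of $\langle\cdot,w\rangle-\varepsilon|\cdot|$ among $v_0(\zeta)$ and those $a_j(\zeta)$ with $j\le n$ and $|a_j(\zeta)|\le n$. Then $v_n\in S$, and the maximal values increase to the supremum over $\Gamma(\zeta)$. Apply monotone convergence, (15), and (18) with $\varepsilon'\downarrow\varepsilon$. The result is
$$\langle u,w\rangle-K\varepsilon\le\sup_{v\in S}\int\big(\langle v,w\rangle-\varepsilon|v|\big)\,dQ\qquad(w\in T_x,\ \varepsilon\ge0).\tag{19}$$
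The case $\varepsilon=0$ completes the proof of the equality in (11).

*Step 5: barycenters.* Let $\mathcal M$ be the convex hull of the laws of the elements of $S$. For $\mu\in\mathcal M$ put
$$L(\mu,w)=\phi_\mu(w)-\tfrac12|w|^2-\phi_\mu(u)+\tfrac12|u|^2,\qquad\Psi(\mu)=\max_wL(\mu,w).$$
The function $L$ is affine in $\mu$, and $L(\mu,u)=0$. So $\Psi$ is convex and nonnegative. Lemma 1, applied to $-\phi_\mu$, gives
$$L(\mu,w)\le\Psi(\mu)-\tfrac12d(w,b(\mu))^2.$$

Let $\Psi^*=\inf_{\mathcal M}\Psi$. For $\mu,\mu'\in\mathcal M$ and $\bar b=b(\frac12\mu+\frac12\mu')$ we get
$$\Psi^*\le\tfrac12L(\mu,\bar b)+\tfrac12L(\mu',\bar b)\le\tfrac12\Psi(\mu)+\tfrac12\Psi(\mu')-\tfrac18d(b(\mu),b(\mu'))^2.$$
Thus the barycenters of all minimizing sequences converge to one point $b^*$, which belongs to $E^{\mathcal G}[\partial f(\cdot,x)](\omega)$. We show that $b^*=u$.

Let $(\mu_n)$ be minimizing, and choose $t_n\in(0,1)$ with $t_n\to0$ and $(\Psi(\mu_n)-\Psi^*)/t_n\to0$. For $\nu\in\mathcal M$, the sequence $\mu_n'=(1-t_n)\mu_n+t_n\nu$ is also minimizing, and
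$$\Psi^*\le\Psi(\mu_n')\le(1-t_n)\Psi(\mu_n)+t_nL(\nu,b(\mu_n')).$$
In the limit, $L(\nu,b^*)\ge\Psi^*\ge0$. In particular,
$$\int\big(\langle v,u\rangle-\langle v,b^*\rangle\big)\,dQ\le\tfrac12|u|^2-\tfrac12|b^*|^2\qquad(v\in S).\tag{20}$$

Given $\varepsilon>0$, choose $z$ so that $e=z\oplus b^*$ is within $\varepsilon$ of $u$. By (3) and (2), every $a\in T_x$ satisfies
$$\langle a,z\rangle-\varepsilon|a|\le\langle a,u\rangle-\langle a,b^*\rangle.$$
So (19) and (20) yield
$$\langle u,z\rangle-K\varepsilon\le\tfrac12|u|^2-\tfrac12|b^*|^2.$$
Now $|z|=d(e,b^*)$ and $\langle e,z\rangle=|e|^2-\langle e,b^*\rangle$. As $\varepsilon\downarrow0$, the left side therefore tends to $|u|^2-\langle u,b^*\rangle$. The resulting inequality is $d(u,b^*)^2\le0$. This proves (11).

*Step 6: the Hilbert case.* Here (7) and (8) coincide and contain the last set in (12). It remains to write $u$ as the integral of an element of $S$.

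By (19) and the separation theorem, $(u,K)$ lies in the closure of the convex set
$$\Big\{\Big(\int v\,dQ,\ s\Big)\ \Big|\ v\in S,\ s\ge\int|v|\,dQ\Big\}.$$
Hence there is a sequence $v_n\in S$, bounded in $L^1$, with $\int v_n\,dQ\to u$. Komlós' theorem holds in Hilbert spaces [8]: an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to a summable function. Passing to these means, we may assume that $v_n\to v\in S$ almost surely.

For $y\in\operatorname{dom}F$, the functions $\langle v_n,\log y\rangle$ have the summable upper bound $f_\zeta(y)-f_\zeta(x)$. By Fatou's lemma, the vector $a=u-\int v\,dQ$ satisfies $\langle a,\log y\rangle\le0$ on $\operatorname{dom}F$, and hence on $D$. As in [17], a vector normal to the common domain can be added to every subgradient. So $v+a\in S$, and its integral is $u$. ∎

We next verify the coupling condition. A *Hadamard manifold* is a complete simply connected Riemannian manifold of nonpositive curvature, possibly modelled on a separable Hilbert space. We call $X$ a *Euclidean complex* if it is the union of a locally finite simplicial complex whose simplices, with the metric of $X$, are Euclidean simplices.

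**PROPOSITION.** *Let $f$ be as in Theorem 1, and let $\omega$, $Q$, $D$ be as in Step 1. The coupling condition holds at $(\omega,x)$ in each of the following cases.*

(a) *The functions $f_\zeta$ are finite and Lipschitz on a fixed neighborhood of $x$ in $D$, with a $Q$-summable constant.*

(b) *$X$ is locally compact with extendable geodesics, and $x\in\operatorname{int}D$.*

(c) *$X$ is a Hadamard manifold, and $f_\zeta\le k(\zeta)$ on a fixed ball $B(a,\rho)$, with $k$ $Q$-summable.*

(d) *$X$ is a finite-dimensional Hadamard manifold.*

(e) *$X$ is a Euclidean complex.*

*Proof.* We may assume $x\in D$. It is enough to find a constant $c$ and a summable $k$ with the following property. For $y\in D$ near $x$ and small $\delta$, there is $z\in B(y,c\delta)$, independent of $\zeta$, such that almost surely
$$f_\zeta(z)\le f_\zeta(y')+c\,k(\zeta)\,\delta\quad\text{for all }y'\in D\cap B(y,\delta).\tag{21}$$
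By (5), we may always enlarge $k$ so that $k\ge0$ and $f_\zeta\ge-k(\zeta)$ on the bounded sets involved. In case (a), take $z=y$.

Call $a\in D$ *inner* if there is $\rho>0$ such that $D\cap\bar B(a,4\rho)$ is compact and every nonconstant geodesic of $D$ ending in $B(a,3\rho)$ can be prolonged within $D$ by the length $\rho$. For an inner point there is a summable $k$ with
$$f_\zeta\le k(\zeta)\quad\text{on }D\cap B(a,3\rho).\tag{22}$$
Indeed, cover the compact set by finitely many balls of radius $\rho$ centered in $\operatorname{dom}F$, and let $k(\zeta)$ be the maximum of $f_\zeta$ over the centers. The set $C=\{f_\zeta\le k(\zeta)\}$ is closed and convex. Suppose $y\in D\cap B(a,3\rho)$ lies outside $C$. Let $p$ be its projection on $C$, and prolong the geodesic from $p$ through $y$ by $\rho$, to a point $y''\in D\cap B(a,4\rho)$. This geodesic makes angles of at least $\pi/2$ with $C$ at $p$ [2, II.2.4]. So $d(y'',C)=d(y'',p)>\rho$, contrary to the choice of the centers.

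(b) The point $x$ is inner, and we may take $B(x,4\rho)\subset D$. Thus $|f_\zeta|\le k(\zeta)$ on $B(x,3\rho)$. Prolonging geodesics by $\rho$ and using convexity shows that $f_\zeta$ is $2k(\zeta)/\rho$-Lipschitz on $B(x,2\rho)$. Now (a) applies.

(c) By continuity of the exponential map and its inverse, there is $\kappa>0$ such that, for all $y'$ near $x$,
$$|\xi-\log_{y'}a|<\kappa\quad\Longrightarrow\quad\exp_{y'}\xi\in B(a,\rho).\tag{23}$$
Put $s=\delta/\kappa<1$ and $z=[y,a]_s$. For $y'\in D\cap B(y,\delta)$, the vector $\xi=s^{-1}\log_{y'}z$ satisfies
$$|\xi-\log_{y'}a|\le s^{-1}d([y,a]_s,[y',a]_s)<\kappa.$$
Hence $z=[y',a']_s$ with $a'=\exp_{y'}\xi\in B(a,\rho)$. Therefore
$$f_\zeta(z)\le(1-s)f_\zeta(y')+s\,k(\zeta)\le f_\zeta(y')+2s\,k(\zeta).$$
Since $d(y,z)=s\,d(y,a)$, this gives (21).

(d) A nonempty closed convex set $D$ has a nonempty relatively open subset $N$ that is a totally geodesic submanifold [5, Theorem 1.6]. Take $a\in N$, and let $M=\exp_a(T_aN)$, a closed submanifold containing $D$. For small $\rho$, the sets $D$, $M$ and $N$ agree on $\bar B(a,4\rho)$. Thus $a$ is inner, and (22) bounds $f_\zeta$ on $A=M\cap B(a,\rho)$. The argument of (c) applies once we know that $a'\in A$.

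Geodesics between points of $D$ lie in $M$, so $\log_{y'}D\subset T_{y'}M$. By invariance of domain, $\log_{y'}A$ is open in $T_{y'}M$. Let $W$ be the ball of radius $\kappa$ about $\log_{y'}a$ in $T_{y'}M$. By (23),
$$W\cap\log_{y'}A=\{\xi'\in W\mid\exp_{y'}\xi'\in M\}.$$
This set is nonempty, open and closed in $W$, so it equals $W$. Since $z\in D$, we have $\xi\in W$, and therefore $a'\in A$.

(e) Among the simplices whose relative interiors meet $D$, consider the maximal ones. They cover $D$, and finitely many of them cover a neighborhood of $x$ in $D$. It is therefore enough to treat $y\in D\cap\sigma$ for one such simplex $\sigma$.

Let $U$ be the open set on which the barycentric coordinates of all vertices of $\sigma$ are positive. Maximality gives $U\cap D\subset\sigma$. Take $a$ in the relative interior of the Euclidean convex set $D\cap\sigma$. Then $a\in U$, so near $a$ the set $D$ coincides with the affine hull of $D\cap\sigma$. Thus $a$ is inner, and $f_\zeta\le k(\zeta)$ on a ball $A$ of that affine hull, with center $a$ and some radius $\rho$.

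Barycentric coordinates are affine on simplices, hence Lipschitz on bounded sets. So there is $\kappa\in(0,\rho]$ with
$$B([y,a]_s,\kappa s)\subset U\quad\text{for all }y\in\sigma,\ 0<s\le1.$$
Put $s=\delta/\kappa<1$, $p=[y,a]_s$ and $z=[p,a]_s$. For $y'\in D\cap B(y,\delta)$, the point $p'=[y',a]_s$ satisfies $d(p,p')<\kappa s$, so $p'\in D\cap\sigma$. In the affine hull of this set,
$$z=(1-s)p'+sa',\qquad a'=a+\tfrac{1-s}s(p-p')\in A.$$
Two applications of convexity give $f_\zeta(z)\le f_\zeta(y')+4s\,k(\zeta)$. Since $d(y,z)\le2s\operatorname{diam}\sigma$, (21) follows. ∎

**COROLLARY.** *Let $f$ be as in Theorem 1. Each of the following holds almost surely.*

(i) *If $X$ is a finite-dimensional Hadamard manifold, (12) holds for all $x$. The same is true on an infinite-dimensional one if $f(\omega,\cdot)\le k(\omega)$ on $B(x_0(\omega),\rho)$, where $x_0$ is $\mathcal G$-measurable, $\rho>0$ and $k$ is summable.*

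(ii) *If $X$ is locally compact with extendable geodesics, (11) holds for all $x\in\operatorname{int}D(\omega)$. If $X$ is also a Euclidean complex, (11) holds for all $x\in X$.*

(iii) *If $f(\omega,\cdot)$ is finite and Lipschitz on $D(\omega)$ with a summable constant, then (11) holds wherever $T_x$ is subtractive, and (12) holds wherever $T_x$ is a Hilbert space.*

*Proof.* Combine Theorem 1 with the Proposition. For almost every $\omega$, a $P$-summable function is $Q$-summable, and $x_0$ is $Q$-a.s. constant. ∎

Part (iii) contains Pischke's theorem. Part (ii) applies, for instance, to locally finite Euclidean buildings.

Part (i), with $X=\mathbb R^n$, contains the theorem of [17]. Condition (5) follows from the summability of the conjugate assumed there. For the density hypothesis, take a dense sequence of $\mathcal G$-measurable selections $y_j$ of $D$ with values in its relative interior, and hence in $\operatorname{dom}f$. Where $|y_j|>m$, replace $y_j$ by the bounded feasible function $x_0$ of [17]. By the hypothesis of [17], $f$ has finite integral along each of these bounded selections. So $E^{\mathcal G}f(\omega,y_j(\omega))<\infty$ almost surely.

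We now show that the conditions on $T_x$ cannot be weakened. Take $\mathcal G=\{\emptyset,\Omega\}$ and write $E$ for $E^{\mathcal G}$. Call an integrand, on any probability space, *admissible at $x$* if it satisfies the hypotheses on $f$ in Theorem 1 and the coupling condition at $x$.

**THEOREM 2.** *Let $x$ be a point of a separable Hadamard space.*

(a) *The inclusion $\partial Ef(x)\subset E\,\partial f(\cdot,x)$ holds for all admissible $f$ if and only if $T_x$ is subtractive. The same is true with $E_*$ on the right.*

(b) *The inclusion $\partial Ef(x)\supset E\,\partial f(\cdot,x)$ holds for all admissible $f$ if and only if $T_x$ is flat.*

(c) *The equality $\partial Ef(x)=E\,\partial f(\cdot,x)$ holds for all admissible $f$ if and only if $T_x$ is a Hilbert space.*

*For necessity it is enough to consider finite, locally Lipschitz integrands with two equally likely outcomes.*

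*Proof.* For $a=\lambda\log_xz$ with $\lambda\ge0$, and for $r\ge0$, put
$$g_{a,r}(y)=\tfrac\lambda2d(y,z)^2+r\,d(x,y).$$
Two-outcome integrands made of such functions are admissible, by part (a) of the Proposition. By the first variation formula [2, II.3.6], the right derivative of $g_{a,r}$ at $x$ along a geodesic with initial vector $w$ is $r|w|-\langle a,w\rangle$. Hence
$$\partial g_{a,r}(x)=\{u\mid\langle u,w\rangle+\langle a,w\rangle\le r|w|\text{ for all }w\}=\{u\mid|u\oplus a|\le r\}.\tag{24}$$
The second equality uses (3) in one direction and $w=u\oplus a$ in the other. Also, for $|e|=1$ and any $p$,
$$|Re\oplus p|-R\to\langle e,p\rangle\quad\text{as }R\to\infty.\tag{25}$$

(a) Sufficiency is Theorem 1. For necessity, fix $a$ as above and put
$$s(w)=\sup\{\langle\bar a,w\rangle\mid\bar a\oplus a=0\}.$$
Let $|e|=1$, $R>0$, $u=Re$ and $r=|u\oplus a|$. Let $f$ have the outcomes $g_{2a,0}$ and $g_{0,2r}$. Then $Ef=g_{a,r}$, so $u\in\partial Ef(x)$. Either of the assumed inclusions shows that selections exist. So some $\bar a$ exists, and $s$ is Lipschitz because $|\bar a|=|a|$.

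By (24), every mixture $\mu$ of laws of selections satisfies $\phi_\mu\le s+r|\cdot|$. Either inclusion therefore gives
$$|u|^2\le s(u)+r|u|.$$
For (8), take $w=u$. For (7), use $|b(\mu)|^2=\phi_\mu(b(\mu))$ from Lemma 1 and pass to the closure. Dividing by $R$ and using (25), we find $s(e)\ge-\langle a,e\rangle$.

Thus for $v\in T_x$ and $\varepsilon>0$ there is $\bar a$ with $\bar a\oplus a=0$ and $\langle\bar a,v\rangle+\langle a,v\rangle\ge-\varepsilon$. Put $v'=v\oplus\bar a$. By (3),
$$\langle v',a\rangle\le-\langle v',\bar a\rangle=-\langle v,\bar a\rangle-|a|^2.$$
Since $|v'|^2=|v|^2+2\langle v,\bar a\rangle+|a|^2$, it follows that $|v'\oplus a|\le|v|$. Again by (3),
$$\langle v'\oplus a,v\rangle\ge|v|^2+\langle\bar a,v\rangle+\langle a,v\rangle\ge|v|^2-\varepsilon.$$
Hence $d(v'\oplus a,v)^2\le2\varepsilon$. The vectors $a$ are dense, so $T_x$ is subtractive by (2).

(b) In a flat cone, barycenters are Bochner means, and the inclusion follows by integrating (4); compare [16, Section 6].

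Conversely, take $u_1,u_2\in T_x$ with midpoint $m$, and a unit vector $e$ that is a multiple of some $\log_xz$. Put $r_i=|u_i\oplus Re|$, and let $f$ have the outcomes $g_{Re,r_1}$ and $g_{Re,r_2}$. Then $(u_1,u_2)$ is a selection with barycenter $m$. The inclusion and (24) give $|m\oplus Re|\le\frac12(r_1+r_2)$. By (25),
$$\langle m,e\rangle\le\tfrac12\langle u_1,e\rangle+\tfrac12\langle u_2,e\rangle.$$
So, by density, equality always holds in (3).

Consequently, for any vectors $u_i$ and real numbers $c_i$,
$$\sum_{i,j}c_ic_j\langle u_i,u_j\rangle=d(p,q)^2\ge0,$$
where $p$ and $q$ are $\oplus$-sums of the $|c_i|u_i$ with $c_i>0$ and $c_i<0$ respectively. The scalar product is thus a positive semidefinite kernel, and some map of $T_x$ into a Hilbert space preserves it. This map is an isometry onto a closed convex cone.

(c) Combine (a) and (b). ∎

The necessity in (b) used neither mixtures nor closure. In view of (12), statement (c) therefore remains true for the integral used in [15, 16], which consists of the barycenters of selections alone. So the spaces with Hilbert tangent cones considered in [16] are exactly the separable Hadamard spaces on which the interchange identity holds for all admissible integrands.

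## Application

Consider a two-stage problem with cost $f(\omega,x_1,x_2)$. The decision $x_1\in X_1$ is based on $\mathcal G$, and the recourse $x_2\in X_2$ is chosen with full information. Let both be locally compact Hadamard spaces, and let $X_1$ be either a Hadamard manifold or a Euclidean complex with extendable geodesics.

Assume that $f$ is a normal convex integrand on $X_1\times X_2$, that its effective domains lie in a fixed bounded set, and that $|f(\omega,\cdot)|\le k(\omega)$ on $\operatorname{dom}f(\omega,\cdot)$ for a summable $k$. Assume also that the projection $D_1(\omega)$ of this domain on $X_1$ is $\mathcal G$-measurable. These are the hypotheses of the application in [17], without norm continuity.

The domains are compact, so
$$q(\omega,x_1)=\min_{x_2}f(\omega,x_1,x_2)$$
is a normal convex integrand. Its domain is $D_1(\omega)$, and $|q|\le k$ there. Hence $E^{\mathcal G}q(\omega,\cdot)$ is almost surely finite on $D_1(\omega)$, and the Corollary applies to $q$.

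The tangent cone of a product is the product of the tangent cones. So (4) shows that $\partial q(\omega,x_1)$ equals
$$\Gamma_{x_1}(\omega)=\{v\in T_{x_1}\mid(v,0)\in\partial f(\omega,x_1,x_2)\text{ for some }x_2\in X_2\}.$$
Therefore, almost surely and for all $x_1$,
$$\partial E^{\mathcal G}q(\omega,x_1)=E_*^{\mathcal G}\Gamma_{x_1}(\omega)\subset E^{\mathcal G}\Gamma_{x_1}(\omega).$$
When $X_1$ is a manifold the three sets coincide, and each of their elements is the integral of a selection of $\Gamma_{x_1}$ with respect to $P^{\mathcal G}(\cdot|\omega)$.

*Remark.* In a general Hadamard space the coupling condition cannot be dropped, nor replaced by boundedness near one point. Let $X$ be the Hilbert space $\mathbb R\times\ell^2$ with a line $\Lambda$ attached at its origin $o$, and put
$$C=\{(t,y)\mid0\le t\le2,\ |y_n|\le4^{-n}t\text{ for }n\ge1\},\qquad l(t,y)=\sum_n2^ny_n.$$
The function $l$ is continuous and affine on the compact convex set $C$, and $|l|\le t$ there. Let $f_\pm$ equal $\pm l$ on $C$, $d(o,\cdot)$ on $\Lambda$, and $+\infty$ elsewhere, and give each sign probability $\frac12$.

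Both functions are lsc. They are convex because, along a geodesic through $o$, the two outgoing slopes have nonnegative sum. They have the same domain, and both are bounded near any point of $\Lambda\setminus\{o\}$. At $x=(1,0)$ the tangent cone is a Hilbert space and $0\in\partial Ef(x)$. But a subgradient of $f_\pm$ at $x$ would have $y$-coordinates $\pm2^n$, so both subdifferentials are empty.
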